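\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\hMV}{\widehat{\mathrm{MV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A Short Proof of the RALCB Regret Bound\\ for Mean-Variance Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mean-variance bandit problem, a learner is judged by both the average and the variability of the rewards it collects. \citet{hu2025} proposed the Risk-Aware Lower Confidence Bound algorithm for sub-Gaussian, possibly dependent arms, together with an explicit bound of order $\log(n)/n$ on its expected regret. We give a short, self-contained proof of this bound, with slightly better constants. The proof dominates the regret by an ordinary additive loss, and it needs neither a pairwise regret decomposition nor Bernstein's inequality. It allows arbitrary dependence between the arms when the optimal arm is unique. When several arms are optimal, the original statement can fail. For independent arms, we determine exactly when it holds.
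\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $K$ arms and sees only the reward of the chosen arm. The reward distributions are unknown, so some rounds must be spent on arms that currently look inferior. The cost of this learning is measured by the regret.

Under the mean-variance criterion, the learner also pays for the sample variance of its rewards. This variance is centered at the average of all rewards, and so the regret does not present itself as a sum of losses incurred one round at a time. This is the main complication in the existing analyses.

\subsection{Related Work}

\citet{sani2012} introduced the problem for independent bounded arms. They bound the regret through a double sum over pairs of arms. \citet{zhu2020} convert this decomposition into a bound in terms of the expected numbers of pulls. Closest to our approach is Lemma 2 of \citet{vakili2016}, an exact formula for the expected regret with independent arms. Inequality \eqref{eq:wald} below also follows from their formula by dropping a nonpositive term.

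\citet{hu2025} introduced the Risk-Aware Lower Confidence Bound (RALCB) algorithm. Their main result, Theorem 3.1, bounds its expected regret.\footnote{All numbering and all comments refer to the arXiv version dated May 2, 2024. We do not treat the separate high-probability bound in its Theorem 3.2.} Their proof has three parts:
\begin{itemize}
\item \textit{Concentration:} three lemmas, resting on cited results for sub-exponential random variables. A bound of the same type appears in \citet[Lemma 1]{tan2022}.
\item \textit{Number of pulls:} the argument of \citet{auer2002}, with a triple sum over rounds and pairs of sample sizes.
\item \textit{From pulls to regret:} the results of \citet{sani2012} and \citet{zhu2020}, quoted in the form
\begin{equation}\label{eq:old}
n\E[\cR_n]\le\sum_{i\notin\cA^0}\E[T_{i,n}](\Delta_i+2\Gamma_i^2)+5\sum_{i=1}^K\sigma_i^2 .
\end{equation}
The notation is explained in Section \ref{sec:problem}.
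\end{itemize}

The tools we use are classical. Linearizing a square with an auxiliary Gaussian variable is a standard device; see \citet{hsu2012}. Our count of pulls is the usual upper confidence bound argument, arranged as in \citet[Chapter 8]{lattimore2020}. Lemma \ref{lem:kingman} and its proof adapt the bound of \citet{kingman1962} on the mean waiting time in a queue.

\subsection{Contributions}

Our main simplification is to center the sample variance at the mean of an optimal arm. This can only increase it, and it bounds the regret by an additive loss on every sample path. That one inequality replaces the pairwise decomposition and the estimates needed to take its expectation. In addition, one application of convexity replaces the three concentration lemmas. For independent arms, the theorem then follows at once from the count of pulls. No result from the bandit literature is assumed.

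We also repair two points. First, \eqref{eq:old} comes from an analysis of independent arms, and it can fail in the dependent model of \citet{hu2025}. We recover their theorem in that model with a short second-moment argument. Second, their statement allows several optimal arms, and in that generality it is false. We prove it whenever the optimal arm is unique. For independent arms, we prove it on every instance for which it holds for all $n$.

Section \ref{sec:problem} fixes the model. Section \ref{sec:alg} describes the algorithm and states the results, and Section \ref{sec:proofs} contains the proofs.

\section{Problem Formulation}\label{sec:problem}

Let $X^i_s$ be the reward from the $s$-th pull of arm $i\in\{1,\dots,K\}$, with mean $\mu_i$ and variance $\sigma_i^2$. The vectors $(X^1_s,\dots,X^K_s)$, $s\ge1$, are i.i.d. Their coordinates may be dependent; if they are independent, we speak of \emph{independent arms}. The learner knows a number $\theta>0$ such that
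\begin{equation}\label{eq:subg}
\E\big[e^{\lambda(X^i_s-\mu_i)}\big]\le e^{\lambda^2\theta^2/2}\qquad\text{for all $\lambda\in\mathbb{R}$ and all $i$.}
\end{equation}
Expanding at $\lambda=0$ shows that $\sigma_i\le\theta$.

Fix a risk tolerance $\rho\in[0,1]$ and let $\MV_i:=(1-\rho)\sigma_i^2-\rho\mu_i$. The set $\cA^0$ of optimal arms consists of the minimizers of $\MV_i$. We fix one of them, denote it by $*$, and put
\[
\Delta_i:=\MV_i-\MV_*,\qquad \Gamma_i:=\max_h|\mu_i-\mu_h|.
\]
Let $T_{i,n}$ be the number of pulls of arm $i$ in the first $n$ rounds. The regret is
\[
\cR_n:=\frac{1-\rho}{n}\sum_{i=1}^K\sum_{s=1}^{T_{i,n}}(X^i_s-\hat\mu_n)^2-\rho\hat\mu_n-\MV_*,
\qquad\text{where}\qquad
\hat\mu_n:=\frac1n\sum_{i=1}^K\sum_{s=1}^{T_{i,n}}X^i_s .
\]

\begin{remark}
One could instead let a pull of arm $i$ in round $t$ reveal $X^i_t$. The law of the observations then depends only on the marginal distributions, so that model is covered by the case of independent arms.
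\end{remark}

\section{RALCB Algorithm}\label{sec:alg}

From the first $s$ rewards of arm $i$, form the estimates
\[
\hat\mu_{i,s}:=\frac1s\sum_{r=1}^sX^i_r,\qquad
\hMV_{i,s}:=\frac{1-\rho}{s}\sum_{r=1}^s(X^i_r-\hat\mu_{i,s})^2-\rho\hat\mu_{i,s}.
\]
Exploration is governed by the following increasing bijection of $[0,\infty)$:
\[
\varphi(x):=32(1-\rho)\theta^2\max\big(\sqrt{x/2},x\big)+(1-\rho)\theta^2x+\rho\theta\sqrt x .
\]
The RALCB algorithm first pulls the arms $1,\dots,K$ in turn. In each round $t>K$, it pulls an arm that minimizes
\[
V_{i,t}:=\hMV_{i,T_{i,t-1}}-\varphi\Big(\frac{8\log t}{T_{i,t-1}}\Big),
\]
with ties broken by any fixed rule.

\subsection{Regret Analysis}

\subsubsection{Upper Bound Analysis}

\begin{theorem}\label{thm:main}
Suppose that one of the following conditions holds:
\begin{itemize}
\item[\rm(a)] the optimal arm is unique, and the dependence between the arms is arbitrary;
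\item[\rm(b)] the arms are independent, and $(1-\rho)\mu_i$ is the same for all $i\in\cA^0$.
\end{itemize}
Then, for every $n\ge1$, the RALCB algorithm satisfies
\begin{equation}\label{eq:main}
\E[\cR_n]\le\frac1n\sum_{i\notin\cA^0}\Big(\frac{8\log n}{\varphi^{-1}(\Delta_i/2)}+5\Big)(\Delta_i+2\Gamma_i^2)+\frac2n\sum_{i=1}^K\sigma_i^2 .
\end{equation}
\end{theorem}

\begin{remark}
The bound of \citet{hu2025} is \eqref{eq:main} with $5/n$ in place of $2/n$. Their statement omits the factor $1-\rho$ from the definition of $\Delta_i$, which could make $\Delta_i$ negative. We use the definition from their proof. Their explicit formula for $\varphi^{-1}$ also contains a misprint, and Remark \ref{rem:inverse} shows that \eqref{eq:main} holds with the printed formula as well.
\end{remark}

\subsubsection{Several Optimal Arms}

Some condition on the optimal arms is unavoidable. \citet{sani2012} observed the obstruction for their own algorithm: take $\rho=0$ and two arms with constant rewards $0$ and $1$. RALCB pulls these arms equally often, so that $\cR_n=1/4$ for even $n$, whereas the claimed bound is zero. The same failure occurs whenever the condition on the means in (b) is violated.

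\begin{proposition}\label{prop:ties}
If $\rho<1$ and two optimal arms have different means, then the RALCB algorithm satisfies $\liminf_{n\to\infty}\E[\cR_n]>0$.
\end{proposition}

Independence cannot be dropped from (b) either. With dependent arms, pulling one arm can reveal the next reward of another.

\begin{example}
Let $K=2$, $\rho=1$, $X^1_s=\theta G_s$ and $X^2_s=\theta G_s-\eta$, where $\eta\ge0$ and the $G_s$ are i.i.d.\ standard normal. Break ties in favor of arm 1. The first three pulls are $1,2,1$, and the fourth is arm 2 exactly on the event
\[
C:=\big\{G_2-G_1<4(\sqrt2-1)\sqrt{\log4}-2\eta/\theta\big\}.
\]
Hence $4\E[\cR_4]=\eta(1+\PP[C])-\theta\E[G_2\one_C]$, and $\E[G_2\one_C]=\frac12\E[(G_2-G_1)\one_C]<0$. For $\eta=0$, we obtain $4\E[\cR_4]=\kappa\theta$ with an absolute constant $\kappa>0$. The bound of \citet{hu2025} would give $4\E[\cR_4]\le10\theta^2$, which is false for $\theta<\kappa/10$. By continuity, \eqref{eq:old} then also fails for small $\eta>0$, where the optimal arm is unique.
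\end{example}

\section{Proofs}\label{sec:proofs}

We first prove a concentration inequality. We then count the pulls of the suboptimal arms and deduce Theorem \ref{thm:main}. The proof of Proposition \ref{prop:ties} comes last and is not needed for the theorem.

\subsection{Concentration Analysis}

Let $\psi(x):=4(1-\rho)\theta^2\big(\max(\sqrt x,x)+x\big)+\rho\theta\sqrt x$, and note that $\psi\le\varphi$.

\begin{lemma}\label{lem:conc}
For every arm $i$, all $s\ge1$ and $x>0$, and either choice of sign,
\[
\PP\big[\pm(\hMV_{i,s}-\MV_i)\ge\psi(x)\big]\le\sqrt2\,e^{-sx/2}.
\]
\end{lemma}

\begin{proof}
Suppose that $\E[e^{\lambda Z}]\le e^{\lambda^2/2}$ for all $\lambda$, and let $G$ be an independent standard normal variable. Then
\begin{equation}\label{eq:square}
\E[e^{Z^2/4}]=\E[e^{GZ/\sqrt2}]\le\E[e^{G^2/4}]=\sqrt2 .
\end{equation}
For $|\lambda|\le1$ and $y\ge0$, the exponential series gives $e^{\lambda y}\le1+\lambda y+\lambda^2(e^y-1)$. Therefore
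\begin{equation}\label{eq:centered}
\E[e^{\lambda Z^2/4}]\le1+\lambda\E[Z^2]/4+\lambda^2/2\le e^{\lambda\E[Z^2]/4+\lambda^2/2}\qquad\text{for }|\lambda|\le1 .
\end{equation}
Now put $Z_r:=(X^i_r-\mu_i)/\theta$, $U:=\sum_{r\le s}Z_r$, $Q:=\sum_{r\le s}(Z_r^2-\E[Z_r^2])$ and $\lambda:=\min(\sqrt x,1)$. Then $D:=sx(\hMV_{i,s}-\MV_i)$ can be written as
\[
D=4(1-\rho)\theta^2\max(\sqrt x,x)\Big[\frac{\lambda Q}{4}\Big]+4(1-\rho)\theta^2x\Big[-\frac{U^2}{4s}\Big]+\rho\theta\sqrt x\,\big[-\sqrt x\,U\big].
\]
Each bracketed variable $Y$ satisfies $\E[e^{\pm Y}]\le\sqrt2e^{sx/2}$: the first by \eqref{eq:centered}, the second by \eqref{eq:square} with $Z=U/\sqrt s$, and the third by \eqref{eq:subg}. The three coefficients are nonnegative and sum to $\psi(x)$. By convexity, $\E[e^{\pm D/\psi(x)}]\le\sqrt2e^{sx/2}$. Markov's inequality at level $e^{sx}$ completes the proof.
\end{proof}

\subsection{Regret Analysis}

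\subsubsection{Expected Regret}

Fix $n$. For $i\notin\cA^0$, write
\[
a_i:=\varphi^{-1}(\Delta_i/2),\qquad u_i:=\frac{8\log n}{a_i},\qquad m_i:=\E[T_{i,n}],
\]
and let $c:=4(1-\rho)\theta^2+\rho\theta$. The function $\varphi(x)/x$ is nonincreasing, while $\varphi(x)/\sqrt x$ is nondecreasing and at least $c$. Since $4/3+1/\sqrt3<2$, it follows that
\begin{equation}\label{eq:a}
\varphi(4a_i/3)+\psi(a_i/3)\le\Delta_i\qquad\text{and}\qquad 2c\sqrt{a_i}\le\Delta_i .
\end{equation}

\begin{lemma}\label{lem:pulls}
For every $i\notin\cA^0$, we have $m_i\le\frac34u_i+3$.
\end{lemma}

\begin{proof}
We may assume that $n\ge2$, so that $u_i>0$. For integers $t>K$ and $s\ge\frac34u_i$, let
\[
A_t:=\{V_{*,t}\ge\MV_*\},\qquad B_s:=\{\hMV_{i,s}\le\MV_i-\psi(a_i/3)\}.
\]
Lemma \ref{lem:conc} with $x=8\log(t)/r$, summed over the possible values $r<t$ of $T_{*,t-1}$, gives $\PP[A_t]\le\sqrt2\,t^{-3}$. The same lemma gives $\PP[B_s]\le\sqrt2e^{-sa_i/6}\le\sqrt2/n$.

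Suppose that arm $i$ is pulled in round $t\le n$ after $s\ge\frac34u_i$ earlier pulls, and that $A_t$ does not occur. Then
\[
\hMV_{i,s}-\varphi(4a_i/3)\le V_{i,t}\le V_{*,t}<\MV_i-\Delta_i,
\]
so $B_s$ occurs by \eqref{eq:a}. Distinct pulls have distinct values of $t$ and of $s$, and at most $\frac34u_i+1$ pulls have $s<\frac34u_i$. Hence
\[
m_i\le\tfrac34u_i+1+\sqrt2\sum_{t\ge3}t^{-3}+\sqrt2\le\tfrac34u_i+3.\qedhere
\]
\end{proof}

The next lemma is needed only for dependent arms, where it takes the place of Wald's identity.

\begin{lemma}\label{lem:kingman}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with mean zero and standard deviation $v$. For any random variable $T$ with values in $\{0,\dots,n\}$,
\[
\E\Big[\sum_{s=1}^T\xi_s\Big]\le v\sqrt{2\E[T]+1}.
\]
\end{lemma}

\begin{proof}
For $\varepsilon>0$, let $W:=\max_{0\le k\le n}\sum_{s=1}^k(\xi_s-\varepsilon)$. If $\xi_0$ is a further independent copy of $\xi_1$, then $(\xi_0-\varepsilon+W)^+$ is the maximum of such a walk over $n+1$ steps. Consequently,
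\[
\E[W^2]\le\E[(\xi_0-\varepsilon+W)^2]=\E[W^2]-2\varepsilon\E[W]+\varepsilon^2+v^2 .
\]
Thus $\E[\sum_{s\le T}\xi_s]\le\varepsilon\E[T]+\E[W]\le\varepsilon(\E[T]+\frac12)+v^2/(2\varepsilon)$. Now take the infimum over $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define the loss $\ell(y):=(1-\rho)(y-\mu_*)^2-\rho y-\MV_*$. A sum of squared deviations is smallest when it is centered at the sample mean. Hence
\begin{equation}\label{eq:additive}
n\cR_n\le\sum_{i=1}^KS_i,\qquad\text{where}\qquad S_i:=\sum_{s=1}^{T_{i,n}}\ell(X^i_s).
\end{equation}
The mean loss of arm $i$ is $d_i:=\Delta_i+(1-\rho)(\mu_i-\mu_*)^2\le\Delta_i+\Gamma_i^2$. Under either (a) or (b), it vanishes for $i\in\cA^0$.

\medskip\noindent\emph{Case} (b). The event $\{T_{i,n}\ge s\}$ is determined by $X^i_1,\dots,X^i_{s-1}$ and the rewards of the other arms, so it is independent of $X^i_s$. Thus $\E[S_i]=d_i\E[T_{i,n}]$, and
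\begin{equation}\label{eq:wald}
n\E[\cR_n]\le\sum_{i\notin\cA^0}m_i(\Delta_i+\Gamma_i^2).
\end{equation}
Lemma \ref{lem:pulls} now gives \eqref{eq:main}.

\medskip\noindent\emph{Case} (a). If $K=1$ or $n=1$, the numbers of pulls are deterministic and \eqref{eq:wald} holds again. So let $K,n\ge2$, and put $q_i:=2m_i+1$ for $i\ne*$. With $Z:=(X^i_s-\mu_i)/\theta$, the loss $\ell(X^i_s)$ differs by a constant from
\[
(1-\rho)\theta^2Z^2+\big(2(1-\rho)(\mu_i-\mu_*)-\rho\big)\theta Z.
\]
By \eqref{eq:square}, $\E[Z^4]\le32(\sqrt2-1)<16$. The standard deviation of $\ell(X^i_s)$ is therefore at most $c+2|\mu_i-\mu_*|\sigma_i$, and Lemma \ref{lem:kingman} yields
\[
\E[S_i]\le m_id_i+(c+2\Gamma_i\sigma_i)\sqrt{q_i}\qquad\text{for }i\ne*.
\]
For the optimal arm, we read the rewards backwards from $n$:
\[
S_*=\sum_{s=1}^n\ell(X^*_s)+\sum_{s=1}^{n-T_{*,n}}\big(-\ell(X^*_{n+1-s})\big).
\]
The first sum has mean zero, and $\E[n-T_{*,n}]=\sum_{i\ne*}m_i$. Lemma \ref{lem:kingman} and the subadditivity of the square root give $\E[S_*]\le c\sum_{i\ne*}\sqrt{q_i}$. Inserting these bounds into \eqref{eq:additive}, and using $2\Gamma_i\sigma_i\sqrt{q_i}\le\frac12q_i\Gamma_i^2+2\sigma_i^2$, we get
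\begin{equation}\label{eq:dep}
n\E[\cR_n]\le\sum_{i\ne*}\Big(m_i\Delta_i+2c\sqrt{q_i}+\big(2m_i+\tfrac12\big)\Gamma_i^2+2\sigma_i^2\Big).
\end{equation}

It remains to absorb $2c\sqrt{q_i}$. We have $q_i\le2n$ because $T_{i,n}\le n-1$, and $q_i\le\frac32u_i+7$ by Lemma \ref{lem:pulls}. Also $8\log n\ge\min(n,24)$, by concavity and the cases $n=2$ and $n=24$. Hence, by \eqref{eq:a},
\[
\Big(\frac{2c\sqrt{q_i}}{\Delta_i}\Big)^2\le\frac{u_iq_i}{8\log n}\le u_i\max\Big(2,\frac{u_i}{16}+1\Big)\le\Big(\frac{u_i}{4}+2\Big)^2 .
\]
Since $m_i\le\frac34u_i+3$, the $i$-th summand of \eqref{eq:dep} is at most $(u_i+5)(\Delta_i+2\Gamma_i^2)+2\sigma_i^2$. This proves \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:inverse}
The formula for $\varphi^{-1}$ in \citet{hu2025} changes branch at $\frac{17}2(1-\rho)\theta^2+\rho\theta/\sqrt2$, instead of at $\varphi(\frac12)=\frac{33}2(1-\rho)\theta^2+\rho\theta/\sqrt2$. If $\Delta_i/2$ lies between these values, the formula returns the solution $a$ of $33(1-\rho)\theta^2a+\rho\theta\sqrt a=\Delta_i/2$. Then $a\ge\frac14$, so $\sqrt a\le2a$. It follows that $2c\sqrt a\le\Delta_i$ and
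\[
\varphi(4a/3)+\psi(a/3)\le60(1-\rho)\theta^2a+\sqrt3\rho\theta\sqrt a\le\Delta_i .
\]
Our proof uses no property of $a_i>0$ other than \eqref{eq:a}, so it covers the printed formula too.
\end{remark}

\subsubsection{Several Optimal Arms}

The idea is that every optimal arm receives a positive share of the pulls. For risk-neutral algorithms, this effect is studied by \citet{kalvit2021}.

\begin{proof}[Proof of Proposition \ref{prop:ties}]
By Lemma \ref{lem:conc} and the Borel--Cantelli lemma, almost surely, for all large $t$, all $i$ and all $s<t$,
\[
|\hMV_{i,s}-\MV_i|\le\varphi(5\log(t)/s)\le\tfrac45\varphi(8\log(t)/s).
\]
If arm $i$ is pulled in such a round and $j\in\cA^0$, then $V_{i,t}\le V_{j,t}$ implies
\[
\varphi\Big(\frac{8\log t}{T_{j,t-1}}\Big)\le9\varphi\Big(\frac{8\log t}{T_{i,t-1}}\Big)\le\varphi\Big(81\cdot\frac{8\log t}{T_{i,t-1}}\Big),
\]
that is, $T_{i,t-1}\le81T_{j,t-1}$. Apply this to the last pull, up to round $n$, of an arm with $T_{i,n}\ge n/K$. We obtain $\liminf_nT_{j,n}/n\ge1/(81K)$ for every $j\in\cA^0$.

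For $n\ge K$, splitting the sample variance by arms gives
\[
\cR_n=\sum_{i=1}^K\frac{T_{i,n}}n\Big(\hMV_{i,T_{i,n}}-\MV_i+\Delta_i+(1-\rho)(\hat\mu_{i,T_{i,n}}-\hat\mu_n)^2\Big).
\]
Let $j,h\in\cA^0$ have different means. The strong law of large numbers and the inequality $(x-z)^2+(y-z)^2\ge(x-y)^2/2$ show that, almost surely,
\[
\liminf_{n\to\infty}\cR_n\ge\frac{(1-\rho)(\mu_j-\mu_h)^2}{162K}.
\]
Finally, $H_n:=\frac1n\sum_i\sum_{s\le n}|X^i_s|$ converges almost surely to its constant expectation, and $\cR_n+\MV_*+H_n\ge0$. By Fatou's lemma, the same lower bound holds for $\liminf_n\E[\cR_n]$.
\end{proof}

\end{document}
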